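# A Coupling Barrier for Swendsen-Wang

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Bounding chains and coupling from the past need a coupling under which copies of a Markov chain meet quickly. For the ferromagnetic Ising model, Swendsen-Wang mixes in polynomial time on every graph, so one may ask whether its steps can always be coupled to meet in polynomial time. We show that for the chain on colorings they cannot. For each fixed $k$ we construct graphs on $N$ vertices, of unbounded degree and with a temperature depending on $N$, on which every Markovian coupling keeps two typical colorings apart for $\exp(N^\alpha)$ steps, even if it couples $k$ steps at a time. Here $\alpha>0$ depends on $k$. The bound applies to every bounding chain on colorings, and to every bounding chain on edge sets that uses independent random choices for the two stages of a step.

## 1. INTRODUCTION

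A common way to show that a Markov chain forgets its starting state is to run two copies together until they meet. If copies from all starting states are driven by the same random choices, the result is a *complete coupling*, and coupling from the past [17] turns it into an exact sampler. A *bounding chain* is a device for detecting that all the copies have met.

Huber [11] gave a bounding chain for the Swendsen-Wang process. He proved that complete coupling is fast at high temperature, at very low temperature, and on trees and cycles. Guo and Jerrum [7] later proved, by canonical paths, that for the Ising model the process is rapidly mixing on every graph. Could a better coupling cover every graph as well? For single-edge updates of the random cluster model the answer is yes, by monotonicity.

For the Swendsen-Wang chain on colorings we show that the answer is no. On suitable graphs every Markovian coupling takes stretched exponential time. The coupling may use the whole history of both copies and unlimited computation, and it may plan any fixed number of steps at once. The result also covers Huber's complete coupling on edge sets, and any other that keeps the coloring stage and the edge stage independent.

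## 2. SWENDSEN-WANG

Let each edge $e$ of a graph have a retention probability $p_e$, and let $\sigma$ color the vertices with $\pm1$. The ferromagnetic Ising distribution $\pi$ gives $\sigma$ probability proportional to the product of $1-p_e$ over the edges whose endpoints differ. It is stationary for the following step [18].

**Swendsen-Wang Step:** $(\sigma)$

1. **Mark** each edge $e$ independently with probability $p_e$
2. **Choose** independent uniform colors $c(v)\in\{-1,1\}$
3. **Let** $\omega$ be the set of marked edges whose endpoints agree in $\sigma$
4. **Give** each component of $\omega$ the color $c(v)$ of its first vertex

Edges of $\omega$ are *open*, and its components are *clusters*. We write $\sigma'$ for the new coloring and $P$ for the transition matrix.

Cooper and Frieze [4] and Huber [11] used couplings to prove rapid mixing when $p$ is below a constant over the maximum degree. Couplings also underlie the sharp results of Long, Nachmias, Ning, and Peres [14] on the complete graph and of Nam and Sly [16] on lattices. With three or more colors the chain can mix slowly [5]. With two colors and all $p_e=p$, Guo and Jerrum [7], using a comparison of Ullrich [19], showed that the inverse spectral gap is polynomial in the number of vertices. In particular, for $p\le1/2$ the mixing time from any start is polynomial. Sharper bounds have since been obtained by analytic methods, for instance in an external field [3].

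The closest precedent for our result is the theorem of Kumar and Ramesh [12] that Markovian couplings of the Jerrum-Sinclair chain for matchings can take exponential time. That chain makes local moves, while Swendsen-Wang redraws every vertex at every step. For Swendsen-Wang, Hinrichsen, Domany, and Stauffer [8] observed numerically that one particular coupling fails to meet near the critical temperature of the square lattice. This effect is called damage spreading. The idea of asking whether it occurs under all couplings appears in [9], and its bearing on exact sampling is discussed in [1]. We know of no earlier superpolynomial lower bound on coupling times for the Ising Swendsen-Wang chain.

## 3. MARKOVIAN COUPLINGS

Some restriction on the coupling is needed, since a coupling that sees the entire future can always match the mixing time [6].

**Definition.** *A $k$-step Markovian coupling is a process $(X_t,Y_t)$, adapted to a filtration $(\mathcal F_t)$, such that given $\mathcal F_t$ the coloring $X_{t+1}$ has law $P^k(X_t,\cdot)$ and $Y_{t+1}$ has law $P^k(Y_t,\cdot)$.*

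**Theorem 3.1.** *For every $k\ge1$ there is $\alpha>0$ such that, for infinitely many $N$, there are a connected simple graph on $N$ vertices and a common retention probability $p<1/2$ with the following property. For all $(x,y)$ outside a set of $\pi\times\pi$ measure at most $\exp(-N^\alpha)$, every $k$-step Markovian coupling started at $(x,y)$ satisfies*

$$\Pr\big(X_t=\pm Y_t\text{ for some }t\le\exp(N^\alpha)\big)\le\exp(-N^\alpha).$$

The idea is as follows. Near the critical point, changing one color shifts the expected colors of many distant vertices by tiny amounts, whose total is almost as large as the original change. On a good expander, the shifts caused by different disagreements barely cancel. When there are many disagreements the shifts stand out from the noise, so every coupling must reproduce them.

This alone would let the disagreement shrink slowly. We add a perfect matching of strong edges, on which the step is not monotone. These edges force a fixed surplus of new disagreements, which outweighs the loss.

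To treat all couplings at once, we bound the distance between the copies from below by a Lipschitz test function. This is the easy direction of Kantorovich duality. Section 4 finds the test function, Section 5 builds the graph, and Sections 6 and 7 complete the proof.

## 4. A PAIR IN A FIELD

Our graphs have a special vertex, the *hub*. We record colors relative to the hub, so its cluster always receives $+1$. All other clusters are called *free*. The expected new color of a vertex is the probability that it is joined to the hub. The expected product of two new colors is the probability that the two vertices are joined to each other.

A *pair* consists of two vertices joined by a *strong* edge of retention probability $1/2$. Its state is $s=(s_1,s_2)$, and we put $z=s_1s_2$. Every function of the state has the form $\phi=\hat\phi_0+\hat\phi_1s_1+\hat\phi_2s_2+\hat\phi_3z$.

Join vertex $i$ to the hub with retention probability $1-e^{-b_i}$, and call $b_i$ its *field*. Let $K_{b_1,b_2}$ be the resulting transition matrix, and $K_b=K_{b,b}$. With $\theta_b=1-e^{-b}$,

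$$K_bs_i=\theta_b1_{s_i=+}+\tfrac12\theta_b(1-\theta_b)1_{s=++},\qquad K_bz=\tfrac121_{z=1}+\tfrac12\theta_b^21_{s=++}.\tag{1}$$

These functions have nonnegative coefficients on $s_1,s_2,z$. They are nondecreasing in $b$, strictly so at $++$, with derivative at most $3/2$. Also $K_bs_i$ is concave in $b$.

The stationary law $\nu_b$ of $K_b$ gives $++,+-,-+,--$ weights proportional to $2e^b,1,1,2e^{-b}$. Thus

$$\mu(b):=\nu_b(s_i)=\frac{2\sinh b}{2\cosh b+1},\qquad \nu_b(z)=\frac{2\cosh b-1}{2\cosh b+1}.$$

Both are strictly increasing for $b>0$, and $\mu'(b)=(4+2\cosh b)/(2\cosh b+1)^2<2/3$. Given $a>0$, set $h=a-\frac32\mu(a)>0$. Then

$$h+\tfrac32\mu(b)<b\ \text{ for }b>a,\qquad h+\tfrac32\mu(b)>b\ \text{ for }0<b<a.\tag{2}$$

Put $m_i=K_as_i$ and

$$\Lambda(\phi)=\frac{3\big[(1+2e^{-a})\hat\phi_1+e^{-a}\hat\phi_2+\theta_a\hat\phi_3\big]}{\theta_a(4e^a+5)}.\tag{3}$$

Given functions $\phi^{(0)}=\phi$ and $\psi^{(0)}=\psi$, and signs $\epsilon_1,\epsilon_2$, define

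$$\begin{aligned}\phi^{(j+1)}&=K_a\phi^{(j)}+\Lambda(\phi^{(j)})(m_1+m_2),\\ \psi^{(j+1)}&=K_a\psi^{(j)}+\Lambda(\phi^{(j)})(\epsilon_1m_1+\epsilon_2m_2).\end{aligned}\tag{4}$$

Section 6 will show that this recursion describes how $P$ acts on our test functions.

**Lemma 4.1.** *Let $\kappa=4^{-k}/2$. There are $a\in(0,1/2)$, a metric $\rho$ on the four states, and a 1-Lipschitz function $\phi$ with the following properties. Distinct states have distance in $[1,3]$, and $\rho$ is unchanged by swapping the two vertices. For any $s\ne s'$ there are a 1-Lipschitz $\psi$ and signs $\epsilon_1,\epsilon_2$ such that*

$$\psi^{(k)}(s)-\psi^{(k)}(s')\ge(1+\kappa/4)\rho(s,s').$$

*Proof.* As $a\to0$,

$$m_i/\theta_a\to w_i:=1_{s_i=+}+\tfrac121_{s=++},\qquad \theta_a\Lambda(\phi)\to\lambda(\phi):=\hat\phi_1+\tfrac13\hat\phi_2,$$

and $K_a\to K_0$, where $K_0s_i=0$ and $K_0z=(1+z)/4$. It suffices to obtain the factor $1+\kappa/3$ in this limit.

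We have $\lambda(K_0\phi)=0$ for all $\phi$, and $\lambda(w_1+w_2)=\frac34+\frac14=1$. So in the limit $\lambda(\phi^{(j)})=\lambda(\phi)$ for every $j$. The coefficient of $z$ in $w_i$ is $1/8$, so up to an additive constant,

$$\psi^{(k)}=K_0^k\psi+\lambda(\phi)(\epsilon_1W_1+\epsilon_2W_2),\qquad W_i=w_i+\beta1_{z=1},$$

where $\beta=\frac14\sum_{j=1}^{k-1}4^{-j}<\frac1{12}$. The values of $W=(W_1,W_2)$ at $++,+-,-+,--$ are

$$(\tfrac32+\beta,\tfrac32+\beta),\quad(1,0),\quad(0,1),\quad(\beta,\beta).$$

Set

$$\rho(s,s')=\|W(s)-W(s')\|_1+\kappa1_{z(s)\ne z(s')},\qquad \phi=W_1+W_2+\tfrac\kappa2(s_1-s_2).$$

The claims about $\rho$ follow from the listed values. The last term of $\phi$ changes by $\kappa$ when $z$ changes, and is equal at $++$ and $--$. Between $+-$ and $-+$, the function $\phi$ changes by $2\kappa$, while $\rho=2$. Hence $\phi$ is 1-Lipschitz. Moreover $\lambda(\phi)=1+\kappa/3$.

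Take $\psi=\frac14(z(s)-z(s'))z$, which has oscillation at most 1. Let $\epsilon_i$ be the sign of $W_i(s)-W_i(s')$. In the limit,

$$\psi^{(k)}(s)-\psi^{(k)}(s')=(1+\kappa/3)\|W(s)-W(s')\|_1+2\kappa1_{z(s)\ne z(s')}\ge(1+\kappa/3)\rho(s,s').\qquad∎$$

Fix this $a$ from now on. The rows of $K_a$ are distinct, because $(m_1,m_2)$ separates the four states. A reversible matrix is diagonalizable, so the rows of $K_a^k$ are distinct too. Let $c_*>0$ be the least total variation distance between two of them.

## 5. THE GRAPH

We use the familiar lossless expansion of sparse random graphs (see [10]) in the following form.

**Lemma 5.1.** *Given $g$ and $\gamma\in(0,1)$, let $A$ be a sufficiently large integer. For all large $d$ there is a graph $\Gamma$ on $n=d^A$ nodes with girth greater than $g$ and all degrees $(2+o(1))d$, in which every set $S$ of at most $n^{4/5}$ nodes has at least $(1-\gamma)2d|S|$ neighbors outside $S$.*

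*Proof.* Include each edge with probability $2d/n$. Chernoff's bound gives the degrees. Let $\xi=\min\{\gamma/2,1/(2g)\}$ and $A\ge30/\xi$. For $j\le n^{9/10}$, the expected number of $j$-sets spanning at least $(1+\xi)j$ edges is at most

$$(en/j)^j(edj/n)^{(1+\xi)j}\le(e^3/d)^j.$$

With high probability there are no such sets. Cycles of length at most $g$ are then node-disjoint, and we delete an edge from each.

If $|S|\le n^{4/5}$, then $S$ and its neighbors form a set of at most $n^{9/10}$ nodes spanning at least $(2-o(1))d|S|$ edges. That set therefore has at least $(2-o(1))d|S|/(1+\xi)$ nodes, which gives the expansion. ∎

Set $p=3/(2d)$. Form a multigraph $G_0$ by replacing each node of $\Gamma$ with a pair, dividing its edges as evenly as possible between the two vertices. These are the *weak* edges. Join the two vertices of each pair by $\lceil(\ln2)/p\rceil$ parallel edges, and join every vertex to a common hub by $\lceil h/p\rceil$ parallel edges.

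We treat each bundle as one edge. A strong edge then has retention probability $1/2+O(1/d)$. A hub edge has retention probability $1-e^{-h}+O(1/d)$, and at least $1-e^{-h}$. We work on $G_0$ until the end of Section 7, where the parallel edges are removed.

Below, $C$ and $c$ are positive constants depending only on $a$. The parameter $d$ is always taken large after all others are fixed. An event is *rare* if its probability is at most $d^{O(1)}\exp(-d^{1/5})$. A union of polynomially many rare events is rare.

### 5.1. Balanced Colorings

Let $u^*$ denote the partner of $u$. For a vertex $v$ other than the hub, let $\nu_v^\sigma$ be the empirical law of $(\sigma_u,\sigma_{u^*})$ over the weak neighbors $u$ of $v$. Let $\mathcal G(\eta)$ be the set of colorings $\sigma$ such that

$$\nu_{a-\eta}(\chi)\le\nu^\sigma_v(\chi)\le\nu_{a+\eta}(\chi)\tag{5}$$

for all $v$ and all $\chi\in\{s_1,s_2,z\}$. By nonnegativity of their coefficients, (5) then also holds for the functions in (1). As $\eta\to0$, the laws $\nu_v^\sigma$ tend uniformly to $\nu_a$. We always assume that $\eta$ is small in terms of $a$.

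**Lemma 5.2.** *If $x,y\in\mathcal G(\eta/2)$, the pairs where they differ can be switched from $x$ to $y$ one at a time without leaving $\mathcal G(\eta)$.*

*Proof.* Switch each pair at an independent uniform time in $[0,1]$. Fix $v$ and $\chi$. Apply the Dvoretzky-Kiefer-Wolfowitz inequality [15] to the neighbors where $\chi$ rises and to those where it falls. Apart from a rare event, the average of $\chi$ at each time $t$ is within $O(d^{-1/3})$ of $(1-t)\nu_v^x(\chi)+t\nu_v^y(\chi)$. A union bound shows that some order works. ∎

**Lemma 5.3.** *Let $\sigma\in\mathcal G(\eta)$. Restrict $\omega$ to a fixed subgraph in which at most one vertex has lost its hub edge. The probability that a given vertex lies in a free cluster of size at least $j$ is at most $Ce^{-cj}$.*

*Proof.* For a plus vertex, reveal the hub edges last. This gives the bound $e^{-h(j-1)}$.

For a minus vertex, explore outward from it and its partner. Each marked weak edge to a new minus vertex adds that vertex, and also its partner if their strong edge is open. The number added from one vertex is dominated by a sum of independent $\{0,1,2\}$-valued variables. As $\eta\to0$ and $d\to\infty$, the mean of this sum tends uniformly to

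$$\tfrac32\nu_a\big(1_{s_1=-}+\tfrac121_{s=--}\big)=\frac{3(1+3e^{-a})}{2(4\cosh a+2)}<1.$$

So the exploration is subcritical with uniform exponential moments, and Chernoff's bound applies. ∎

**Lemma 5.4.** *Fix $B$. Suppose $F$ depends only on the colors in a set $S$, and changes by at most $B$ when one color changes. For $\sigma\in\mathcal G(\eta)$, the event $|F(\sigma')-PF(\sigma)|>d^{2/5}\sqrt{|S|}$ is rare.*

*Proof.* View $F(\sigma')$ as a function of the independent marks and colors $c(v)$. Let $V$ be the sum, over these variables, of the conditional expected squared change when that variable is resampled. Boucheron, Bousquet, Lugosi, and Massart [2, Theorem 2] prove a moment inequality which implies, for $q\ge2$,

$$\|F(\sigma')-PF(\sigma)\|_q\le4\sqrt q\,\|\sqrt V\|_q.$$

Let $M$ be the largest size of a free cluster in $\omega$, or in $\omega$ with one edge deleted. There are three contributions to $V$.

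- The colors contribute at most $B^2\sum_{\mathcal C}|\mathcal C\cap S|^2\le B^2M|S|$, where the sum is over free clusters.
- Opening an edge recolors at most one free cluster touching it. The retention probabilities at a vertex other than the hub sum to at most 3, so openings contribute at most $3B^2M^2|S|$.
- Closing $e$ recolors at most one free cluster $\mathcal C_e$ of $\omega-e$, and only if $e$ is a bridge. A vertex lies in $\mathcal C_e$ for at most $M$ edges $e$. Indeed, a free cluster has fewer than $M$ bridges, and in the hub's cluster the sets $\mathcal C_e$ containing a given vertex are strictly nested. So closings contribute at most $B^2M^2|S|$.

Thus $V\le5B^2M^2|S|$. Take $q=d^{1/5}$. We have $M\le2n$, and Lemma 5.3 gives $\Pr(M>d^{1/4})\le d^{O(1)}\exp(-cd^{1/4})$. Hence $\|M\|_q\le2d^{1/4}$, and the norm above is $O(d^{7/20}\sqrt{|S|})$. Markov's inequality for the $q$th moment finishes the proof. ∎

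**Lemma 5.5.** *There is $\eta'<\eta$ such that, if the girth is large in terms of $\eta$, the following hold for all $\sigma\in\mathcal G(\eta)$.*

*(a) For every pair $U$, the law of $\sigma'_U$ is within $4\eta$ of $K_a(\sigma_U,\cdot)$ in total variation.*

*(b) The event $\sigma'\notin\mathcal G(\eta')$ is rare.*

*Proof.* Keep only the hub and the pairs within distance $\ell$ of $U$ in $\Gamma$. These pairs form a tree when the girth exceeds $2\ell+1$. The restriction alters the connections among $U$ and the hub only if a free cluster reaches from $U$ to the boundary. By Lemma 5.3 this has probability at most $Ce^{-c\ell}$.

In the tree, let $1-e^{-b_v}$ be the probability that $v$ has a marked edge either to the hub or to a child that is joined to the hub within its own subtree. Then

$$b_v=h+o(1)-\sum_{u\text{ child of }v}\ln\big(1-p\,(K_{b_u,b_{u^*}}s_1)(\sigma_u,\sigma_{u^*})\big).$$

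Put $\Psi_\pm(b)=h+\frac32\nu_{a\pm\eta}(K_bs_1)$. If the fields at one level lie in $[b,b']$, then by (5) those at the level above lie in $[\Psi_-(b)-o(1),\Psi_+(b')+o(1)]$.

Each $\Psi_\pm$ is increasing, concave, bounded, and positive at 0. So it has a unique fixed point, which attracts all its orbits. By (2), the fixed point of $\Psi_-$ exceeds $a-\eta$, and that of $\Psi_+$ is below $a+\eta$. Hence there are $b_->a-\eta$ and $b_+<a+\eta$ such that, for every large fixed $\ell$, both fields at $U$ lie in $[b_-,b_+]$. For $\chi\in\{s_1,s_2,z\}$ this gives

$$K_{b_-}\chi(\sigma_U)-Ce^{-c\ell}\le E[\chi(\sigma'_U)]\le K_{b_+}\chi(\sigma_U)+Ce^{-c\ell}.$$

For large $\ell$, each of these three means is within $5\eta/2$ of $K_a\chi(\sigma_U)$, which proves (a).

Now average over the weak neighbors of a vertex $v$ and use (5). The mean of $\nu_v^{\sigma'}(\chi)$ is at most $\nu_{a+\eta}(K_{b_+}\chi)+Ce^{-c\ell}$. We have

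$$\nu_{a+\eta}(K_{b_+}\chi)<\nu_{a+\eta}(K_{a+\eta}\chi)=\nu_{a+\eta}(\chi),$$

with a margin independent of $\ell$. The lower bound is symmetric. By Lemma 5.4, deviations of $\nu_v^{\sigma'}(\chi)$ from its mean are $O(d^{-1/10})$ apart from a rare event. This proves (b). ∎

## 6. THE RESPONSE TO ONE CHANGE

Say that a function $F$ on colorings *follows $\psi$ at $U$ within $\delta$* if

$$\big|F(\sigma)-F(\tau)-\psi(\sigma_U)+\psi(\tau_U)\big|\le\delta$$

whenever $\sigma,\tau\in\mathcal G(\eta)$ agree off the pair $U$. Call $F$ *$B$-smooth* if it follows 0 within $B$ at every pair, and $|F|\le Bn$ everywhere.

**Lemma 6.1.** *There is $C_1\ge1$, depending only on $a$, such that the following holds for fixed $B$ when the girth is large in terms of $\eta$. If $F$ is $B$-smooth, then $PF$ is $C_1B$-smooth.*

*Proof.* Let $\sigma,\tau\in\mathcal G(\eta)$ agree off $U$, and update both with the same marks and colors. The set $\omega_0$ of open edges not touching $U$ is the same for both. Let $Z$ consist of $U$ and every pair that meets a free cluster of $\omega_0$ attached to $U$ by a marked edge. Then $\sigma'$ and $\tau'$ agree off $Z$.

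The number of marked weak edges at $U$ is binomial with mean $3+o(1)$, and is independent of $\omega_0$. So Lemma 5.3 gives

$$\Pr(|Z|>j)\le Ce^{-c\sqrt j}.\tag{6}$$

Apart from a rare event, $\sigma'\in\mathcal G(\eta')$ and $|Z|\le\sqrt d$. In that case every coloring that agrees with $\sigma'$ off $Z$ lies in $\mathcal G(\eta)$. Changing the pairs of $Z$ one at a time gives $|F(\sigma')-F(\tau')|\le B|Z|$. Taking expectations, $|PF(\sigma)-PF(\tau)|\le BE|Z|+o(1)$. ∎

When the girth exceeds $2R+1$, a pair $U'\neq U$ within distance $R$ of $U$ is reached by a unique shortest path. Let $i(U')\in\{1,2\}$ be the vertex by which this path leaves $U$. We list the state of $U'$ with the vertex by which the path enters first.

**Lemma 6.2.** *Given $B$ and $\delta'>0$, there are $R$, $\delta>0$, and $\eta_0>0$ such that the following holds when $\eta\le\eta_0$ and the girth is large in terms of $R$ and $\eta$. Let $F$ be $B$-smooth, and let $\psi,\phi_1,\phi_2$ be bounded by $B$. Suppose that*

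*(i) $F$ follows $\psi$ at $U$ within $\delta$;*

*(ii) for each $1\le j\le R$, $F$ follows $\phi_{i(U')}$ within $\delta$ at all but $\delta(2d)^j$ of the pairs $U'$ at distance $j$ from $U$.*

*Then $PF$ follows $K_a\psi+\Lambda(\phi_1)m_1+\Lambda(\phi_2)m_2$ at $U$ within $\delta'$.*

*Proof.* Keep the coupling and notation of the last proof. We replace $F$ by an additive function, replace the graph by a random tree, and then compute on that tree.

*The additive function.* Put

$$H(\sigma)=\psi(\sigma_U)+\sum_{1\le\operatorname{dist}(U,U')\le R}\phi_{i(U')}(\sigma_{U'}).$$

Off the rare event in Lemma 6.1, both $F(\sigma')-F(\tau')$ and $H(\sigma')-H(\tau')$ have absolute value at most $2B|Z|$. They differ by at most $\delta R$ if, in addition, $|Z|\le R$ and $Z$ contains none of the exceptional pairs in (ii).

When $|Z|\le R$, every weak edge on the shortest path from $U$ to a pair of $Z$ is marked. The probability that this holds for some exceptional pair is at most $\sum_{j\le R}\delta(2dp)^j\le\delta3^{R+1}$. By (6) and Cauchy-Schwarz, replacing $F$ by $H$ changes $PF(\sigma)-PF(\tau)$ by at most

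$$\delta R+CB\big(e^{-c\sqrt R}+\delta3^{R+1}\big)^{1/2}+o(1).\tag{7}$$

*The tree.* Let $\mathcal T$ be the following random tree of pairs, rooted at $U$. Each vertex has a Poisson$(3/2)$ number of marked weak edges, each leading to the first vertex of a new pair. New pairs have independent states with law $\nu_a$. Strong edges are marked with probability $1/2$, and hub edges with probability $1-e^{-h}$.

Consider the part of $G_0$ reached from $U$ by marked paths of length at most $R$ in $\Gamma$, with its colors and marks. By Poisson approximation, it converges in total variation to the first $R$ generations of $\mathcal T$ as $\eta\to0$ and $d\to\infty$. The convergence is uniform in $\sigma$ and $U$.

Let $\Delta$ be the conditional expectation of $H(\sigma')-H(\tau')$ given the marks. Define $\Delta_{\mathcal T}$ in the same way on $\mathcal T$, summing over all its pairs. Only pairs in $Z$ contribute, so each quantity is bounded by $2B|Z|$. The contribution of a pair is determined by which of its vertices are joined to the hub or to each other, in each copy.

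Lemma 5.3 and (6) hold on $\mathcal T$ with the same proofs. Thus almost surely every vertex either has a finite open path to the hub or lies in a finite free cluster. It follows that $Z$ and $\Delta_{\mathcal T}$ are settled by finitely many generations. If they are settled before generation $R$, and the two structures agree through generation $R$, then $\Delta=\Delta_{\mathcal T}$.

By Cauchy-Schwarz, taking $R$ large and then $\eta_0$ small gives $|E\Delta-E\Delta_{\mathcal T}|\le\delta'/2$. Taking $R$ large and then $\delta$ small also makes (7) at most $\delta'/2$.

*The computation.* On $\mathcal T$, the field $b$ that a vertex receives from the hub and its children satisfies $b=h+\frac32\nu_a(K_bs_1)$. By concavity the only solution is $b=a$. So the root contributes $K_a\psi(\sigma_U)-K_a\psi(\tau_U)$ to $E\Delta_{\mathcal T}$.

A *branch* is the subtree below one marked weak edge. Given the marks, the expected sum of a function $\phi$ over the new states in a branch depends on the rest of the tree through one event only: that the parent vertex is joined to the hub without using the branch. Let $Y$ be the increase in the expected sum when this event holds. Equivalently, $Y$ is the effect of giving the entry vertex an extra marked hub edge. It is integrable by Lemma 5.3. Put $y(\phi)=\frac32EY$.

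The branches at a vertex form a Poisson process $\Pi$, with some intensity measure $I$ of total mass $3/2$. The Mecke formula [13, Theorem 4.1] states that

$$E\sum_{T\in\Pi}f(T,\Pi\setminus T)=\int Ef(T,\Pi)\,I(dT).$$

It shows that the branches at vertex $i$ of the root contribute $y(\phi_i)\,(m_i(\sigma_U)-m_i(\tau_U))$.

Apply the same argument to the top pair of a branch, whose fields change from $(a,a)$ to $(\infty,a)$. This gives

$$y(\phi)=J(\phi)+y(\phi)J(s_1+s_2),\qquad J(\phi):=\tfrac32\nu_a(K_{\infty,a}\phi-K_a\phi).$$

At state $++$, the means of $s_1,s_2,z$ increase by $(e^{-a}+e^{-2a})/2$, $e^{-2a}/2$, and $\theta_ae^{-a}/2$ respectively. At $+-$, the mean of $s_1$ increases by $e^{-a}$. Nothing else changes. Therefore

$$J(\phi)=\frac{3\big[(1+2e^{-a})\hat\phi_1+e^{-a}\hat\phi_2+\theta_a\hat\phi_3\big]}{2(4\cosh a+2)},\qquad 1-J(s_1+s_2)=\frac{\theta_a(4e^a+5)}{2(4\cosh a+2)}.$$

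Comparing with (3) gives $y=\Lambda$. ∎

## 7. COUPLING TIME

We fix the remaining parameters in order.

1. Choose $B_0\ge2$ so that all the finitely many functions $\phi^{(j)},\psi^{(j)}$ with $j\le k$ from Lemma 4.1 are bounded by $B_0/2$. Let $B=C_1^kB_0$.
2. Set $\delta_k=\kappa/40$. For $j=k-1,\dots,0$, apply Lemma 6.2 with $\delta'=\delta_{j+1}$ to obtain $R_j,\delta_j,\eta_j$. Let $R=\max R_j$.
3. Take $\eta$ small, at most every $\eta_j$ and at most $c_*/(16k)$. Take $g$ large enough for the preceding lemmas at both $\eta$ and $\eta/2$.
4. Take $\gamma$ small, as specified in Lemma 7.2, and then $A>20kR$ large enough for Lemma 5.1.

Let $\Phi(x,y)=\sum_U\rho(x_U,y_U)$. Call $x$ and $y$ *separated* if both lie in $\mathcal G(\eta/2)$ and $\Phi(x,y)\ge n^{2/3}$.

A *test function* is a sum $f(\sigma)=\sum_Uf_U(\sigma_U)$ in which every $f_U$ is 1-Lipschitz for $\rho$ and bounded by $B_0/2$. It satisfies $f(x)-f(y)\le\Phi(x,y)$. By Lemma 6.1, $P^jf$ is $B$-smooth for all $j\le k$.

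**Lemma 7.1.** *Let $f$ be a test function, let $x\in\mathcal G(\eta/2)$, and let $X$ have law $P^k(x,\cdot)$. Apart from a rare event, $X\in\mathcal G(\eta/2)$ and $|f(X)-P^kf(x)|\le d\sqrt n$.*

*Proof.* By Lemma 5.5, leaving $\mathcal G(\eta/2)$ within $k$ steps is rare. By Lemma 5.2, $P^jf$ is $B$-Lipschitz on $\mathcal G(\eta/2)$ for Hamming distance. The formula

$$\sigma\mapsto\min_{\tau\in\mathcal G(\eta/2)}\big\{P^jf(\tau)+B\operatorname{dist}(\sigma,\tau)\big\}$$

extends it to a $B$-Lipschitz function on all colorings, bounded by $3Bn$.

Apply Lemma 5.4 to this extension at $\sigma\in\mathcal G(\eta/2)$. It agrees with $P^jf$ at $\sigma'$ apart from a rare event, so their means differ by $o(1)$. Hence $|P^jf(\sigma')-P^{j+1}f(\sigma)|\le2d^{2/5}\sqrt n$ apart from a rare event. Sum these bounds along the $k$ steps. ∎

**Lemma 7.2.** *If $x$ and $y$ are separated, some test function satisfies*

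$$P^kf(x)-P^kf(y)\ge(1+\kappa/5)n^{2/3}.$$

*Proof.* Let $D$ be the set of pairs where $x$ and $y$ differ.

First suppose $|D|>n^{3/4}$. For $U\in D$, let $f_U$ be an indicator with $K_a^kf_U(x_U)-K_a^kf_U(y_U)\ge c_*$. Put $f_U=0$ elsewhere. By Lemma 5.5 at $\eta/2$, the law of each pair after $k$ steps is within $2k\eta+o(1)$ of the corresponding row of $K_a^k$. So $P^kf(x)-P^kf(y)\ge c_*|D|/2$, which is enough.

Now suppose $|D|\le n^{3/4}$. For $i\le kR$, let $L_i$ be the set of pairs at distance $i$ from $D$ in $\Gamma$. Together these layers have at most $(3d)^{kR}n^{3/4}\le n^{4/5}$ members. Lemma 5.1, applied to $L_0\cup\dots\cup L_i$, gives

$$|L_{i+1}|\ge(1-\gamma)2d|L_i|\qquad(i<kR).\tag{8}$$

Give each pair of $L_{i+1}$ a parent in $L_i$, forming a forest rooted at $D$. At a root $U$, let $f_U$ be the function $\psi$ that Lemma 4.1 supplies for $(x_U,y_U)$, with its signs $\epsilon_1,\epsilon_2$. At a pair descended from vertex $r$ of that root, use the function $\epsilon_r\phi$, listing first the vertex adjacent to its parent. Use 0 outside the forest. This defines a test function $f$.

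Call a root *$j$-good* if $P^jf$ follows its $\psi^{(j)}$ there within $\delta_j$. Define the term for other pairs of the forest in the same way, with $\epsilon_r\phi^{(j)}$. We claim that for $i\le(k-j)R$, at most a fraction $\gamma_j$ of $L_i$ fails to be $j$-good, where $\gamma_0=0$ and

$$\gamma_{j+1}=\gamma_j+\frac1{\delta_j}\sum_{l=1}^R\big[(1+\gamma)^l-(1-\gamma_j)(1-\gamma)^l\big].$$

Each $\gamma_j$ tends to 0 with $\gamma$. We choose $\gamma$ so that $(B+4)\gamma_k\le\kappa/40$.

The claim holds for $j=0$ by construction. Assume it for $j$, and take $i\le(k-j-1)R$ and $1\le l\le R$. There are at most $((1+\gamma)2d)^l|L_i|$ choices of $U\in L_i$ and $U'$ at distance $l$ from $U$. By (8), at least

$$(1-\gamma_j)|L_{i+l}|\ge(1-\gamma_j)((1-\gamma)2d)^l|L_i|$$

of these choices have $U'$ a $j$-good descendant of $U$. For them the shortest path is the forest path, so the orientations agree with those in Lemma 6.2.

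By Markov's inequality, all but a fraction $\gamma_{j+1}$ of $L_i$ satisfies hypotheses (i) and (ii) of that lemma for $F=P^jf$. Its conclusion is exactly the recursion (4), so these pairs are $(j+1)$-good. This proves the claim.

Finally, pass from $x$ to $y$ in the order given by Lemma 5.2. Switching a $k$-good pair $U$ lowers $P^kf$ by at least $(1+\kappa/4)\rho(x_U,y_U)-\delta_k$. Switching any other pair changes it by at most $B$. Since $|D|\le\Phi(x,y)$,

$$P^kf(x)-P^kf(y)\ge(1+\kappa/4)\Phi(x,y)-\big(\delta_k+(B+4)\gamma_k\big)|D|\ge(1+\kappa/5)\Phi(x,y).\qquad∎$$

*Proof of Theorem 3.1.* Let $x,y$ be separated, and let $(X,Y)$ be any coupling of $P^k(x,\cdot)$ and $P^k(y,\cdot)$. Take $f$ from Lemma 7.2 and apply Lemma 7.1 to each marginal. Apart from a rare event, both colorings lie in $\mathcal G(\eta/2)$ and

$$\Phi(X,Y)\ge f(X)-f(Y)\ge(1+\kappa/5)n^{2/3}-2d\sqrt n\ge n^{2/3}.$$

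So loss of separation is rare, uniformly over $x$, $y$, and the coupling.

Separated colorings exist. If all pairs of two colorings are drawn independently from $\nu_a$, then Hoeffding's inequality shows that they are separated with high probability.

To obtain a simple graph $G$, replace every vertex of $G_0$, including the hub, by a clique of size $d^2$. Replace each bundle by the same number of distinct edges between the two cliques. Every edge has retention probability $p$. The graph is connected and has $N=(2n+1)d^2\le d^{A+3}$ vertices.

The marked edges of a given clique fail to connect it with probability at most $\sum_{j\ge1}d^{2j}e^{-3dj/4}$, so this is rare. If the coloring is constant on cliques and all cliques are connected, a step on $G$ acts exactly as a step on $G_0$.

Call two colorings of $G$ separated if they are constant on cliques and, relative to the hub, induce separated colorings of $G_0$. Such colorings are neither equal nor opposite. For large $d$, any $k$-step Markovian coupling on $G$ loses separation in one transition with conditional probability at most $\exp(-d^{1/6})$. Put $\alpha=1/(7(A+3))$, so that $N^\alpha\le d^{1/7}$. A union bound over $t\le\exp(N^\alpha)$ proves the stated inequality for every separated start.

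It remains to show that separation is typical. Run two independent copies from a separated start. By [7, 19], after polynomially many steps each is within $e^{-d}$ of $\pi$ in total variation. They are still separated apart from a rare event. So the $\pi\times\pi$ measure of the nonseparated starts is at most $\exp(-N^\alpha)$. ∎

## 8. COUPLING FROM THE PAST

A complete coupling of $P^k$ is a sequence of independent, identically distributed random maps on colorings, each sending every $x$ to a sample from $P^k(x,\cdot)$.

Swendsen-Wang can also be run on edge sets. Call a complete coupling of that chain *two-stage* if its $t$th map is $r_t\circ c_t$, where $c_t$ colors the clusters of an edge set, $r_t$ chooses the open edges of a coloring, and all these random maps are independent. Each stage may be coupled across states in any way that gives every state the correct law. The coupling in [11] is two-stage: $c_t$ uses the random vertex order and vertex colors, and $r_t$ uses the uniform variables on the edges.

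**Corollary 8.1.** *On the graphs of Theorem 3.1, every complete coupling of $P^k$ has coalesced after $t\le\exp(N^\alpha)-1$ maps with probability at most $\exp(-N^\alpha)$. On the graphs for $k=1$, the same holds for every two-stage complete coupling on edge sets.*

*Proof.* The trajectories of two fixed colorings under a complete coupling form a $k$-step Markovian coupling, which gives the first claim.

For the second, add an independent map $r_0$. The maps $c_{j+1}\circ r_j$ form a complete coupling of $P$. If $r_t\circ c_t\circ\dots\circ r_1\circ c_1$ is constant, then so is the composition of the first $t+1$ of these maps. ∎

A bounding chain can report coalescence only after it has occurred, so no bounding chain for these couplings can be faster. The backward composition of $t$ maps has the same law as the forward one, so the bound also applies to coupling from the past.

## 9. CONCLUSIONS

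For the Ising model, rapid mixing of Swendsen-Wang on all graphs cannot be certified by a Markovian coupling of colorings, even one that couples a fixed number of steps at once. The obstruction belongs to this particular chain. On the same graphs the single-edge heat bath chain is monotone, and gives exact samples in polynomial expected time [7, 17].

Our exponent $\alpha$ is small and our graphs have unbounded degree. We do not know whether a fully exponential bound holds on graphs of bounded degree, or whether the damage spreading seen on the square lattice in [8] persists under every coupling. The proof also does not cover couplings on edge sets that correlate the coloring stage of one copy with the following edge stage of the other.
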